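# Statistical and computational limits of forecasting realized covariance matrices with the BEKK matrix-F model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional BEKK matrix-F (CBF) model describes $n\times n$ realized covariance matrices with $O(n^2)$ parameters. We ask how many days $T$ are needed to forecast with it when its coefficient matrices are dense. We treat the first-order model with known mean and known degrees of freedom $\nu_1>n+1$, $\nu_2\ge 2n$, under a norm condition that implies stationarity, and with $\log T\le\sqrt n$. Let $s$ measure the predictable share of the variance. Least squares captures almost all predictable variation once $Ts\gg\log T$, whatever the dimension and the persistence. Given $s$ and the minimal polynomial of the GARCH matrix, of degree $h$, a polynomial-time forecast does so once $Ts\gg h\log^2(nT)$. Generically $h=n$. Our main result is that, under the tensor PCA conjecture, the factor $h$ is unavoidable. If $h$ is a rational power of $n$, $n^7\le T\le n^{O(1)}$ and $1\le Ts\le h^{1-\epsilon}$, then no polynomial-time forecast captures a fixed share of the predictable variation in the worst case. Under the same conjecture, for the same $T$ and polynomially bounded $\nu_1$, the log-likelihood cannot be maximized to within $n^{3-\epsilon}$ in polynomial time, even on data generated by the model. Both hardness results also cover the Wishart model and the Gaussian BEKK model for daily returns.

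## 1. Introduction

Forecasts of large covariance matrices are a basic input to portfolio choice and risk control. Realized covariance (RCOV) matrices make the target observable day by day, and many models give their conditional mean the BEKK recursion of Engle and Kroner (1995). Golosnoy et al. (2012) used Wishart innovations. Zhou, Jiang, Zhu and Li (2019), hereafter ZJZL, obtained the CBF model by using matrix-F innovations; see also Opschoor et al. (2018). ZJZL point out that such models have $O(n^2)$ parameters, against $O(n^4)$ for a vectorized autoregression, and they regard this as a computational advantage. Yet their theory for the full model keeps $n$ fixed, and for large $n$ they turn to diagonal and factor versions.

Work on large $n$ falls into two groups. The first imposes factor structure (Tao et al., 2011), sparsity (Callot et al., 2017; Chen et al., 2025) or Kronecker structure (Gong and Jiang, 2026). The second studies least squares for bilinear autoregressions of finite order (Li and Xiao, 2021; Yuan et al., 2026). Closest to us are Chen et al. (2025), who give an efficient and nearly minimax estimator for sparse BEKK-ARCH models, and Yuan et al. (2026), who bound the least squares error for RCOV autoregressions of low Tucker rank. Neither includes the GARCH term. It has remained unclear whether the full model is difficult for lack of data or for lack of an algorithm.

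We address this question in three steps, for the first-order model with known mean and degrees of freedom and the parameter space (2.3).

First, data are not the obstacle. For nonsingular RCOV matrices and $\log T\le\sqrt n$, the number of days needed is $1/s$ up to a factor $\log T$, where $s$ measures the predictable share of the variance (Theorems 3.1 and 3.2). It depends neither on $n$ nor on the persistence.

Second, in the same setting, $h/s$ days suffice in polynomial time, up to logarithms, when $s$ and a degree-$h$ minimal polynomial of the GARCH matrix $B$ are given. For symmetric $B$, only $s$ is required and $h$ is replaced by $\log^2T$ (Theorem 3.3 and Corollary 3.1).

Third, under the tensor PCA conjecture and for $n^7\le T\le n^{O(1)}$, the factor $h$ is necessary up to $h^{\epsilon}$ (Theorem 4.1). With $h=n$, the model has $2n^2$ free parameters, but in the worst case every efficient forecast pays for nearly $n^3$. Approximate maximum likelihood is also intractable (Theorem 4.2). We know of no earlier computational lower bound for a multivariate GARCH-type model.

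Our lower bounds belong to the tradition of average-case reductions (Berthet and Rigollet, 2013; Ma and Wu, 2015; Brennan and Bresler, 2020). Lou et al. (2024, 2025) give efficient reductions between continuous statistical models. Here the target is a nonlinear time series, which calls for two new constructions: an embedding of a tensor in the impulse response of a BEKK recursion, and a simulator of the whole series from one Gaussian observation of its coefficients.

Section 2 sets out the model. Section 3 gives the forecasts, Section 4 the computational lower bounds, and Section 5 some closing comments. The proofs are in the Appendices.

We write $\mathbb S$ for the symmetric $n\times n$ matrices, with $\langle M,M_1\rangle=tr(MM_1)$. For vectors, matrices and linear maps, $\|\cdot\|$ is the Euclidean (Frobenius) norm and $\|\cdot\|_{spec}$ is the operator norm. For random $X$, $\|X\|_p=(E\|X\|^p)^{1/p}$. Positive constants $c,C$ depend only on $\varrho$ in (2.3) and, in Section 4 and Appendix C, on the constants fixed there. Throughout, $n$ is sufficiently large and $T\ge4$.

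## 2. Model and Properties

### 2.1 Model specification

Let $W_{1t}\sim\text{Wishart}(\nu_1,I)$ and $W_{2t}\sim\text{Wishart}(\nu_2,I)$ all be independent. Put $\kappa=\nu_1/(\nu_2-n-1)$ and $\Delta_t=\kappa^{-1}W_{2t}^{-1/2}W_{1t}W_{2t}^{-1/2}$. For $\nu_2=\infty$ put $\Delta_t=W_{1t}/\nu_1$. The first-order CBF model with mean $I$ is

$$Y_t=\Sigma_t^{1/2}\Delta_t\Sigma_t^{1/2},\qquad \Sigma_t=I-AA'-BB'+AY_{t-1}A'+B\Sigma_{t-1}B'.\tag{2.1}$$

Any known mean $S\succ0$ reduces to this case on replacing $Y_t$ by $S^{-1/2}Y_tS^{-1/2}$.

**Assumption 2.1.** The degrees of freedom are known, $2n\le\nu_2\le\infty$, and either $\nu_1>n+1$ or $\nu_1$ is a positive integer.

The case $\nu_2=\infty$ is the Wishart model. When $\nu_1=1$, $Y_t$ is the outer product of a return vector, and (2.1) is the usual BEKK model with Student or Gaussian errors.

Let $F_\Sigma$ be the law of $\Sigma^{1/2}\Delta_t\Sigma^{1/2}$. Its density with respect to $F_I$ is

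$$f_\Sigma(y)=|\Sigma|^{-\nu_1/2}\left(\frac{|I+\kappa y|}{|I+\kappa\Sigma^{-1}y|}\right)^{(\nu_1+\nu_2)/2},\tag{2.2}$$

read as a limit when $\nu_2=\infty$. Fix $\varrho\in(0,1)$. The parameter $\theta=(A,B)$ ranges over

$$\Theta=\{(A,B):\ \|B\|_{spec}<1,\ \ \|A\|_{spec}^2\le\varrho\,(1-\|B\|_{spec}^2)\}.\tag{2.3}$$

This is a matrix version of the GARCH condition $\alpha\le\varrho(1-\beta)$. It imposes no sparsity or low rank, and the memory $H=(1-\|B\|_{spec}^2)^{-1}$ may be arbitrarily long.

### 2.2 Stationarity and predictability

Started from $\Sigma_1=I$, the chain $\Sigma_t$ is Feller and has constant mean $I$. Its time-averaged laws therefore have a stationary weak limit point, and we work with such a stationary version. For $\nu_1>n+1$, ergodicity is the subject of Theorem 2.1 of ZJZL.

With $A_j=B^{j-1}A$ we have $\sum_j\|A_j\|_{spec}^2\le\varrho$ and

$$\Sigma_t=I+\sum_{j\ge1}A_j(Y_{t-j}-I)A_j'\succeq(1-\varrho)I.\tag{2.4}$$

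Define $\bar\nu=\min(\nu_1,\nu_2)$ and

$$Z_t=\sqrt{\bar\nu}(Y_t-I),\qquad D_t=\sqrt{\bar\nu}(\Sigma_t-I),\qquad s=s(\theta)=\sum_{j\ge1}\big(\|A_j\|^2/n\big)^2.$$

Since $\|A_j\|^2/n\le\|A_j\|^2_{spec}\le\varrho/H$, we always have $s\le1/H$.

**Theorem 2.1.** *Suppose that Assumption 2.1 holds with $\nu_1>n+1$. Then, uniformly over $\Theta$, $E\|Z_t\|^2\asymp n^2$ and $E\|D_t\|^2\asymp n^2s$.*

Thus $s$ has the order of the population $R^2$. For $s>0$, we judge a forecast $\widehat\Sigma_{T+1}$ based on $Y_1,\dots,Y_T$ by

$$\mathcal R(\widehat\Sigma,\theta)=\frac{E\|\widehat\Sigma_{T+1}-\Sigma_{T+1}\|^2}{E\|I-\Sigma_{T+1}\|^2}.$$

The numerator is the excess mean squared error in forecasting $Y_{T+1}$. So $1-\mathcal R$ is the share of the predictable variation captured, and the unconditional mean has $\mathcal R=1$.

## 3. Forecasting

In this section Assumption 2.1 holds with $\nu_1>n+1$, and $\log T\le\sqrt n$.

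### 3.1 Least squares

Let $m=\lfloor T/4\rfloor$. Let $\mathcal N\subset\Theta$ be a $T^{-3}$-net for the spectral norms of $A$ and $B$, with $\log|\mathcal N|\le Cn^2\log T$. Choose $\widehat\vartheta\in\mathcal N$ to minimize

$$\sum_{t=m+1}^{2m}\Big\|Z_t-\sum_{j\le m}A_j(\vartheta)Z_{t-j}A_j(\vartheta)'\Big\|^2.$$

The forecast $\widehat\Sigma^{LS}$ is (2.4) at $\widehat\vartheta$, truncated at lag $m$.

**Theorem 3.1.** *If $\theta\in\Theta$ and $Ts\ge C\log T$, then $\mathcal R(\widehat\Sigma^{LS},\theta)\le C\log T/(Ts)$.*

**Theorem 3.2.** *Let $0<s\le\varrho^2$. Every forecast satisfies $\sup\{\mathcal R(\widehat\Sigma,\theta):\theta\in\Theta,\ s(\theta)=s\}\ge1-C(Ts+n^{-2})$.*

### 3.2 Polynomial-time forecasts

The search over $\mathcal N$ takes exponential time. To obtain an efficient method we use a basis for the lag profile, in the spirit of the HAR model (Corsi, 2009) and of Yuan et al. (2026).

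Call a subspace $\mathcal V\subset\mathbb R^m$ a *lag space* for $\theta$ if there are matrices $\widetilde A_1,\dots,\widetilde A_m$ with $\|\widetilde A_j-A_j\|_{spec}\le T^{-2}$ such that each entry of $\widetilde A_j$, as a sequence in $j$, belongs to $\mathcal V$.

**Theorem 3.3.** *Let $\theta\in\Theta$, $Ts\ge1$ and $H\log T\le m\le T/2$. Given $s$ and a lag space of dimension $h$, one can compute in time polynomial in $n$ and $T$ a forecast with*

$$\mathcal R(\widehat\Sigma,\theta)\le C\log(nT)\sqrt{h/(Ts)}.\tag{3.1}$$

**Corollary 3.1.** *Let $\theta\in\Theta$ and let $s>0$ be given. The bound (3.1) is attained in polynomial time:*

1. *with $h$ the degree of the minimal polynomial of $B$, if this polynomial is given;*
2. *with $h=\log^2T$, if $B$ is symmetric, or more generally is similar to a real diagonal matrix through a matrix of condition number at most $T$;*
3. *with $h=H\log T$, if $H$ is given.*

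Part 2 parallels the spectral filtering of Hazan et al. (2017) for symmetric linear systems. For generic $B$, part 1 has $h=n$ and needs $n$ times more data than least squares, up to logarithms.

## 4. Computational Lower Bounds

In order-$k$ tensor PCA (Richard and Montanari, 2014), one observes $G=\mu\,x^{\otimes k}+W$. Here $x$ is uniform on $\{\pm1\}^N$ and $W$ has independent $N(0,1)$ entries.

**Assumption 4.1 (tensor PCA conjecture of order $k$).** For every $\eta>0$, no randomized polynomial-time test of $\mu=0$ against $\mu=N^{-k/4-\eta}$ has both error probabilities tending to zero.

This standard conjecture is supported by sum-of-squares and low-degree lower bounds (Hopkins et al., 2017; Kunisky et al., 2019). See Brennan and Bresler (2020) and Bresler and Harbuzova (2026) for reductions from other problems. As usual, we allow exact real arithmetic and sampling from normal and gamma laws. The sequences $\nu_1,\nu_2,T,s$ below are assumed computable in polynomial time.

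Let $\Theta(h,s)$ be the set of $\theta\in\Theta$ for which $s(\theta)=s$, $H\le7h^2$, and the minimal polynomial of $B$ has degree at most $h$.

**Theorem 4.1.** *Fix integers $1\le u\le v$ and $\epsilon>0$. Suppose that Assumption 2.1 holds, and that Assumption 4.1 holds for $k=4v+2u$. Let $n=N^v$, $h=N^u$ and*

$$n^7\le T\le n^{O(1)},\qquad 1\le Ts\le h^{1-\epsilon}.\tag{4.1}$$

*Then every randomized polynomial-time forecast, even one that is given $s$ and the minimal polynomial of $B$, satisfies*

$$\limsup_{N\to\infty}\ \sup_{\theta\in\Theta(h,s)}\mathcal R(\widehat\Sigma,\theta)\ge1.$$

**Remark 1.** The case $h=n$ uses only order six. Take $\nu_1>n+1$ and $Ts=n^{1-\epsilon}$ with $\epsilon<1$. Least squares then has $\mathcal R\to0$ uniformly on $\Theta(n,s)$, while no efficient forecast keeps $\mathcal R$ bounded away from one. In terms of $\bar\nu E\|\widehat\Sigma_{T+1}-\Sigma_{T+1}\|^2$, least squares achieves $O(n^2\log T/T)$. Every efficient forecast has worst-case error at least $cn^{3-\epsilon}/T$ along a subsequence. By Corollary 3.1, the exponent of $h$ in (4.1) cannot be raised above one.

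We turn to the likelihood. Let $\Sigma_t(\vartheta)$ be the recursion in (2.1) at $\vartheta$, started from $\Sigma_1=I$, and put $\ell(\vartheta)=\sum_{t\le T}\log f_{\Sigma_t(\vartheta)}(Y_t)$.

**Theorem 4.2.** *Suppose that Assumption 2.1 holds with $\nu_1\le n^{O(1)}$, that Assumption 4.1 holds for $k=6$, and that $n^7\le T\le n^{O(1)}$. Let $\epsilon>0$. No randomized polynomial-time algorithm returns $\widehat\theta\in\Theta$ such that*

$$\inf_{\theta\in\Theta}P_\theta\big\{\ell(\widehat\theta)\ge\ell(\theta)-n^{3-\epsilon}\big\}\to1.$$

In particular, $\ell$ cannot be maximized to within $n^{3-\epsilon}$, although the data come from the model.

The proofs have three steps.

1. We hide $x$ in the signs of $A$ and in the eigenvectors of $B$. The angles of the eigenvalues of $B$ form a Sidon set, so different pairs of eigenvalues oscillate at different frequencies. This turns $G$ into a Gaussian observation of all the lag coefficients, with only a logarithmic loss.
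2. We generate the series one day at a time. Two candidates are drawn from $F_I$, and one is selected by a noisy comparison of their scores. This is a probit relative of the rule of Barker (1965), and it reproduces the conditional law to first order.
3. A good forecast of the simulated series yields a direction correlated with the coefficients. An independent copy of the Gaussian observation then detects $x$.

## 5. Concluding Remarks

In the setting studied here, the unrestricted CBF model can be learned from about $1/s$ days in any dimension. Under the tensor PCA conjecture and in the range (4.1), efficient forecasts lose nearly a further factor $h$. The loss comes from the GARCH term, and for symmetric $B$ it is at most logarithmic. This gives a computational reason to restrict $B$ while leaving $A$ free.

The lower bounds are worst-case statements. Their instances have complex eigenvalues, long memory and weak predictability, and we do not claim that financial data look like them. The condition $T\ge n^7$ comes from the simulator and can probably be relaxed. We have not treated an unknown mean. Nor do we know whether $n/s$ days suffice in polynomial time when the eigenvalues of $B$ are unknown.

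## Appendix A. Preliminaries and Proof of Theorem 2.1

Put $\Xi_t=\sqrt{\bar\nu}(\Delta_t-I)$ and $V_t=Z_t-D_t=\Sigma_t^{1/2}\Xi_t\Sigma_t^{1/2}$. Define $\Phi_j:\mathbb S\to\mathbb S$ by $\Phi_jM=A_jMA_j'$. Then $D_t=\sum_j\Phi_jZ_{t-j}$, and

$$\|\Phi_j\|_{spec}=\|A_j\|^2_{spec},\qquad \|\Phi_j\|^2=(\|A_j\|^4+\|A_j'A_j\|^2)/2,\qquad \sum_j\|\Phi_j\|^2\asymp n^2s.$$

We write $E_{t-1}$ for expectation given the past.

With $n_*=\nu_2-n$, the Wishart and inverse Wishart moment formulas give, for $M\in\mathbb S$,

$$E\langle\Delta_t-I,M\rangle^2=\frac{2(n_*-1)(\nu_1+n_*-1)}{\nu_1n_*(n_*-3)}\Big\{\|M\|^2+\frac{(tr\,M)^2}{n_*-1}\Big\}.$$

Since $\nu_2\ge2n$, it follows that

$$E_{t-1}\langle V_t,M\rangle^2\asymp\|\Sigma_t^{1/2}M\Sigma_t^{1/2}\|^2\ge c\|M\|^2.\tag{A.1}$$

For a unit vector $x$, $x'\Delta_tx$ is the ratio of the independent variables $\chi^2_{\nu_1}/\nu_1$ and $\chi^2_{n_*+1}/(n_*-1)$. Standard chi-square moment bounds give

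$$\|x'\Xi_tx\|_p\le C(\sqrt p+p/\sqrt{\bar\nu}),\qquad 2\le p\le n/8.\tag{A.2}$$

A $1/4$-net of the sphere gives, for any random $M\in\mathbb S$,

$$E\|M\|^p_{spec}\le9^n2^p\sup_{\|x\|=1}E|x'Mx|^p.\tag{A.3}$$

**Lemma A.1.** *Let $\varrho_p=\|x'\Delta_tx\|_p\sum_j\|A_j\|_{spec}^2$. If $\varrho_p<1$, then $\|x'\Sigma_tx\|_p\le(1-\varrho_p)^{-1}$ for all unit $x$.*

*Proof.* For the chain started from $I$, $\Sigma_t\preceq I+\sum_{j<t}A_jY_{t-j}A_j'$. By orthogonal invariance, $z'Y_tz$ is $z'\Sigma_tz$ times an independent copy of $x'\Delta_tx$. So $m_t=\sup_x\|x'\Sigma_tx\|_p$ satisfies $m_t\le1+\varrho_p\max_{t'<t}m_{t'}$. Induction and Fatou's lemma give the claim. ∎

For the rest of this appendix let $\nu_1>n+1$. By (A.2), $\varrho_p\le(1+\varrho)/2$ for $p=\lfloor cn\rfloor$. Lemma A.1 and (A.3) then show that $\|\Sigma_t\|_{spec}$ is bounded in $L^p$. In particular, $P(\|\Sigma_t\|_{spec}>C)\le e^{-cn}$.

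Let $\sum_{i\ge0}\Psi_iz^i=(I-\sum_j\Phi_jz^j)^{-1}$, so that $Z_t=\sum_i\Psi_iV_{t-i}$. Each $\Psi_i$ is a sum of maps $M\mapsto KMK'$, where $K$ is a product of $A_j$'s. Let $w_i$ be the sum of the corresponding $\|K\|_{spec}^2$. For small $c$ we have $\sum_j\|A_j\|^2_{spec}e^{cj/H}\le(1+\varrho)/2$. Hence

$$\sum_iw_ie^{ci/H}\le C.\tag{A.4}$$

*Proof of Theorem 2.1.* By (A.1) and the bound on $\Sigma_t$, the white noise $V_t$ has covariance between $cI$ and $CI$. The transfer function $\Psi(z)$ and its inverse are bounded on the unit circle. Parseval's identity gives $E\|Z_t\|^2\asymp n^2$ and $E\|D_t\|^2\asymp\sum_j\|\Phi_j\|^2\asymp n^2s$. ∎

**Lemma A.2.** *There are martingale differences $V_t^\circ$ with $\|V_t-V_t^\circ\|_4\le e^{-cn}$ and $\|V_t^\circ\|_{spec}\le C\sqrt n$, whose conditional covariance lies between $cI$ and $CI$, and such that for every 1-Lipschitz $g$ and real $\lambda$,*

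$$E_{t-1}\exp\{\lambda(g(V_t^\circ)-E_{t-1}g(V_t^\circ))\}\le e^{C\lambda^2}.\tag{A.5}$$

*Proof.* Let $W_i=U_iU_i'$ be the Bartlett decompositions. We may realize $\Delta$ as $\kappa^{-1}(U_2')^{-1}U_1U_1'U_2^{-1}$. The free entries of $(U_1,U_2)$ are independent normal and chi variables. Their joint law is 1-strongly log-concave, so it has Gaussian concentration for Lipschitz functions (Ledoux, 2001).

Apply (A.3) with $p=\lfloor n/8\rfloor$. With probability at least $1-e^{-cn}$,

$$\|W_1\|_{spec}\le C\nu_1,\qquad \|W_2^{-1}\|_{spec}\le C/\nu_2,\qquad\|\Xi\|_{spec}\le C\sqrt n.$$

On this set, the identity $U_2^{-1}-\widetilde U_2^{-1}=U_2^{-1}(\widetilde U_2-U_2)\widetilde U_2^{-1}$ shows that $\Delta$ is $C(\nu_1^{-1/2}+\nu_2^{-1/2})$-Lipschitz in $(U_1,U_2)$. So $\Xi$ is $C$-Lipschitz there. When $\nu_2=\infty$, the factor $U_2$ is absent.

Extend this map by Kirszbraun's theorem, project it on the convex set $\{\|M\|_{spec}\le C\sqrt n\}$, and subtract its mean. Call the result $\Xi^\circ$. Hölder's inequality gives $\|\Xi-\Xi^\circ\|_4\le e^{-cn}$.

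Finally put $V_t^\circ=\bar\Sigma_t^{1/2}\Xi_t^\circ\bar\Sigma_t^{1/2}$, where $\bar\Sigma_t=\Sigma_t$ if $\|\Sigma_t\|_{spec}\le C$ and $\bar\Sigma_t=I$ otherwise. The claims follow from (A.1), (2.4) and the tail bound for $\Sigma_t$. ∎

A superscript $\circ$ will mean that $V$ is replaced by $V^\circ$. By (A.4), $\|Z_t^\circ\|_{spec}\le C\sqrt n$ and $\|Z_t-Z_t^\circ\|_4\le Ce^{-cn}$.

## Appendix B. Proofs for Section 3

### B.1 Proof of Theorem 3.1

Since $s\le1/H$, we may assume that $m/(H\log T)$ exceeds any required constant. For $\vartheta\in\mathcal N$ write

$$e_t(\vartheta)=\sum_{j\le m}\Phi_j(\vartheta)Z_{t-j}-D_t=\sum_{j\ge1}G_jV_{t-j},\qquad d^2(\vartheta)=\sum_j\|G_j\|^2.$$

By (A.4),

$$\sum_j\|G_j\|_{spec}\le C,\qquad\sum_j\max_\vartheta\|G_j\|_{spec}\le CT,\qquad\sum_{j>2m}\max_\vartheta\|G_j\|_{spec}\le1/T.\tag{B.1}$$

The estimator minimizes $\mathcal Q(\vartheta)=\sum_{t=m+1}^{2m}\{\|e_t\|^2-2\langle V_t,e_t\rangle\}$. We claim that, for a small constant $\lambda>0$,

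$$E\exp\{-\lambda\mathcal Q^\circ(\vartheta)\}\le\exp\{-c\,m\,d^2(\vartheta)\}.\tag{B.2}$$

It suffices to prove this with the past truncated and then pass to the limit. Let $\mathbf G$ be the strictly lower triangular block matrix with blocks $G_{t-t'}$ in the rows $m<t\le2m$ and zeros in the other rows. Then $\mathcal Q^\circ$ is the quadratic form of $\mathbf M=\mathbf G'\mathbf G-\mathbf G-\mathbf G'$ in $V^\circ$, and $\|\mathbf G\|^2$ tends to $md^2$ as the truncation is removed.

The diagonal blocks $M_t$ of $\mathbf M$ are positive semidefinite, with $\|M_t\|_{spec}\le C$ and $\sum_ttr\,M_t=\|\mathbf G\|^2$. Let $\mathbf L$ be the strictly lower block triangular part of $\mathbf M$. Then $\|\mathbf L\|\le C\|\mathbf G\|$, and $\|\mathbf L\|_{spec}\le C$ by (B.1) and the Schur test.

*Diagonal part.* Let $g=\|M_t^{1/2}V_t^\circ\|$ and $\bar g=E_{t-1}g$. By Lemma A.2, $E_{t-1}g^2\asymp tr\,M_t$ and $E_{t-1}g^4\le C(tr\,M_t)^2$. Hölder's inequality then gives $\bar g^2\ge c\,tr\,M_t$. From $g^2\ge2\bar gg-\bar g^2$ and (A.5),

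$$E_{t-1}e^{-2\lambda g^2}\le\exp(-2\lambda\bar g^2+C\lambda^2\bar g^2)\le\exp(-c\lambda\,tr\,M_t).$$

*Off-diagonal part.* Let $\gamma$ be a standard Gaussian vector independent of the process. The exponential supermartingale from (A.5), the Cauchy–Schwarz inequality, and the Gaussian linearization of Hsu et al. (2012) give

$$\big(Ee^{-4\lambda\langle V^\circ,\mathbf LV^\circ\rangle}\big)^2\le Ee^{C\lambda^2\|\mathbf LV^\circ\|^2}=Ee^{\sqrt{2C}\lambda\langle\mathbf L'\gamma,V^\circ\rangle}\le Ee^{C'\lambda^2\|\mathbf L'\gamma\|^2}\le e^{C''\lambda^2\|\mathbf G\|^2}.$$

Combining the two parts by Cauchy–Schwarz proves (B.2).

By (B.2) and Jensen's inequality, $E\max_\vartheta\{cmd^2(\vartheta)-\mathcal Q^\circ(\vartheta)\}\le C\log|\mathcal N|$. Also $E\max_\vartheta|\mathcal Q-\mathcal Q^\circ|\le CT^3ne^{-cn}\le1$.

The net point $\vartheta_0$ nearest to $\theta$ has $\|A_j(\vartheta_0)-A_j\|_{spec}\le jT^{-3}$, and $\sum_{j>m}\|\Phi_j\|_{spec}\le1/T$. Hence $\|e_t(\vartheta_0)\|_2\le Cn/T$ and $E\mathcal Q(\widehat\vartheta)\le E\mathcal Q(\vartheta_0)\le Cn^2/T$. Therefore $Ed^2(\widehat\vartheta)\le Cn^2\log T/T$.

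The estimator uses only the first $2m$ days. Given those days, the terms $j\le2m$ of $e^\circ_{T+1}(\widehat\vartheta)$ are martingale differences, and their sum has second moment at most $Cd^2(\widehat\vartheta)$. By (B.1), the remaining terms and the replacement of $V$ by $V^\circ$ contribute at most $Cn/T$ in $L^2$. So $E\|e_{T+1}(\widehat\vartheta)\|^2\le Cn^2\log T/T$. Now apply Theorem 2.1. ∎

### B.2 Proof of Theorem 3.2

Take $B=0$ and $A=s^{1/4}O$, with $O$ Haar distributed on $SO(n)$. Then $s(\theta)=s$ and $D_{T+1}=\sqrt s\,OZ_TO'$.

The law $F_\Sigma$ is the image, under a kernel free of $\Sigma$, of $\text{Wishart}(\nu_1,\Sigma)$. For finite $\nu_2$ it is also such an image of $\text{Wishart}(\nu_2,\Sigma^{-1})$. By data processing, $KL(F_\Sigma\|F_I)\le C\bar\nu\|\Sigma-I\|^2$ whenever $\Sigma\succeq(1-\varrho)I$. By convexity, the chain rule and Theorem 2.1, the law of $(O,Y_1,\dots,Y_T)$ has divergence at most $CTn^2s$ from $P_0=\text{Haar}\otimes F_I^{\otimes T}$.

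Let $\bar Z$ be the traceless part of $Z_T$ if $\|Z_T\|_{spec}\le C\sqrt n$, and zero otherwise. We have $E(tr\,Z_T)^2\le Cn$, and the exceptional event has probability at most $e^{-cn}$. So $E\|Z_T-\bar Z\|^2\le C$.

Let $\widehat D=\sqrt{\bar\nu}(\widehat\Sigma_{T+1}-I)$ and $g=2\sqrt s\langle\widehat D,O\bar ZO'\rangle-\|\widehat D\|^2/2$. Under $P_0$ and given the data, the first term is centered and is $C\sqrt{ns}\|\widehat D\|$-Lipschitz in $O$. Concentration on $SO(n)$ (Meckes, 2019) gives $E_0e^{cg/s}\le1$. The Donsker–Varadhan inequality then gives $Eg\le CTn^2s^2$. Hence

$$E\{\|D_{T+1}\|^2-\|\widehat D-D_{T+1}\|^2\}\le Eg+2sE\|Z_T-\bar Z\|^2\le Cn^2s\,(Ts+n^{-2}).$$

Theorem 2.1 completes the proof. ∎

### B.3 Proof of Theorem 3.3

We lift the problem to a convex one and run matrix exponentiated gradient (Tsuda et al., 2005). Predictions are clipped, in the manner of Kakade et al. (2011).

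Choose $\beta_1,\dots,\beta_m\in\mathbb R^h$ such that $\mathcal V=\{(\beta_j'z)_j:z\in\mathbb R^h\}$ and

$$\tfrac12I\preceq\sum_j\|\beta_j\|^2\beta_j\beta_j'\preceq2I.\tag{B.3}$$

This is an approximate $\ell_4$ Lewis basis (Lewis, 1978), computable in polynomial time (Cohen and Peng, 2015). It is obtained by replacing $\beta_j$ with $M^{1/2}\beta_j$, where $M$ nearly maximizes the concave function $\log|M|-\frac12\sum_j(\beta_j'M\beta_j)^2$.

Write $\widetilde A_j=\Gamma(\beta_j\otimes I)$ with $\Gamma\in\mathbb R^{n\times hn}$. By (B.3), $\sum_j\|\beta_j\|^4\le2h$, and so

$$\|\Gamma\|^2\le2\sum_j\|\beta_j\|^2\|\widetilde A_j\|^2\le2\sqrt{2h}\Big(\sum_j\|\widetilde A_j\|^4\Big)^{1/2}\le\bar r:=12n\sqrt{hs}.$$

Put $X_t=\sum_{j\le m}\beta_j\beta_j'\otimes Z_{t-j}$. Define $\mathcal L_tW\in\mathbb S$ by $\langle M,\mathcal L_tW\rangle=\langle X_t\otimes M,W\rangle$ for $M\in\mathbb S$. For $W^*=vec(\Gamma)vec(\Gamma)'$ we have $tr\,W^*\le\bar r$ and

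$$D_t^*:=\mathcal L_tW^*=\sum_{j\le m}\widetilde A_jZ_{t-j}\widetilde A_j'.$$

Let $\Pi$ be the Euclidean projection on $\{\|M\|_{spec}\le C\sqrt n\}$, with $C$ so large that this set always contains $(D_t^*)^\circ$. For $t=m+1,\dots,T$ and $\gamma=(n\sqrt T)^{-1}$, set

$$W_t=\frac{\bar r\exp(-\gamma\sum_{t'<t}g_{t'})}{1+tr\exp(-\gamma\sum_{t'<t}g_{t'})},\qquad\widehat D_t=\Pi(\mathcal L_tW_t),\qquad g_t=X_t\otimes(\widehat D_t-Z_t).$$

The function $\log tr\exp$ is 1-smooth for the spectral norm (Nesterov, 2007). Telescoping it gives

$$\sum_t\langle g_t,W_t-W^*\rangle\le\bar r\Big\{\gamma^{-1}\log(1+hn^2)+\frac\gamma2\sum_t\|g_t\|_{spec}^2\Big\}.\tag{B.4}$$

To bound $X_t$, write

$$X_t^\circ=\sum_i(\mathrm{id}\otimes\Psi_i)\sum_{j\le m}\beta_j\beta_j'\otimes V^\circ_{t-i-j}.$$

The inner sum is a martingale, and its squared increments are at most $Cn\|\beta_j\|^2\beta_j\beta_j'\otimes I$. By (B.3) and the matrix Azuma inequality (Tropp, 2012), its spectral norm is at most $C\sqrt{n\log(nT)}$ in $L^4$. The map $\mathrm{id}\otimes\Psi_i$ multiplies spectral norms by at most $w_i$, and $\|X_t-X_t^\circ\|_4\le CTe^{-cn}$. So the same bound holds for $X_t$. Consequently, the right side of (B.4) has mean at most $C\bar rn\sqrt T\log(nT)$.

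For the left side, put $K_t=\mathcal L_tW_t-D_t^*$. Then

$$\langle g_t,W_t-W^*\rangle=\langle\widehat D_t-\Pi D_t^*,K_t\rangle+\langle\Pi D_t^*-D_t,K_t\rangle-\langle V_t,K_t\rangle.$$

The first term is at least $\|\widehat D_t-\Pi D_t^*\|^2$, because $\Pi$ projects on a convex set. The third term has mean zero. The second is at most $2\bar r\|X_t\|_{spec}\|\Pi D_t^*-D_t\|_{spec}$ in absolute value. The definition of a lag space and $m\ge H\log T$ show that $\|\Pi D_t^*-D_t\|_{spec}$ is at most $C\sqrt n/T$ in $L^2$. It follows that

$$\frac1{T-m}\sum_{t=m+1}^TE\|\widehat D_t-D_t\|^2\le Cn^2\log(nT)\sqrt{hs/T}.$$

The rule $\widehat D_t$ is a function of $t-1$ consecutive observations. Apply it to the last $t-1$ observations and average over $t$. By stationarity and convexity, the resulting forecast of $D_{T+1}$ obeys the same bound. Theorem 2.1 gives (3.1). ∎

### B.4 Proof of Corollary 3.1

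If $Ts<4\log T$, the forecast $I$ satisfies (3.1). Otherwise $H\log T\le T/4$. For part 3, take $m=\lceil H\log T\rceil$ and $\mathcal V=\mathbb R^m$. For the other parts, take $m=\lfloor T/2\rfloor$. In part 1, let $\mathcal V$ be the solution space of the recurrence defined by the minimal polynomial.

For part 2, let $2^l\le i<i_0=2^{l+1}$ and $\tau\ge0$. In the expansion

$$e^{-\tau i}=\sum_{r\ge0}e^{-\tau i_0}\{\tau(i_0-i)\}^r/r!,$$

the $r$th term is at most $2^{-r}$. So on each dyadic block, $\lambda^i$ is within $T^{-3}$ of $P(i)$ or $(-1)^iP(i)$, for every $\lambda\in[-1,1]$ and some polynomial $P$ of degree $O(\log T)$. These piecewise polynomials, with a free value at $i=0$, span a space of dimension $O(\log^2T)$. Diagonalizing $B$ shows that it is a lag space. ∎

## Appendix C. Proofs for Section 4

Only Assumption 2.1 is imposed on $\nu_1,\nu_2$ here. Write $F[D]$ and $f[D]$ for $F_\Sigma$ and $f_\Sigma$ when $\Sigma=I+D/\sqrt{\bar\nu}$. The Hellinger distance $\mathrm{Hel}$ is the $L^2$ distance between square roots of densities.

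### C.1 The score

Put $J(y)=\kappa y(I+\kappa y)^{-1}$ and $\psi(y)=\{(\nu_1+\nu_2)J(y)-\nu_1I\}/(2\sqrt{\bar\nu})$. For $\nu_2=\infty$, put $\psi(y)=\sqrt{\nu_1}(y-I)/2$.

**Lemma C.1.** *(a) $E\psi(\Delta)=0$, and $\|\langle\psi(\Delta),D\rangle\|_p\le C_p\|D\|$ for each fixed $p$.*

*(b) If $\|D\|\le1/2$, then $\sqrt{f[D]}-1-\frac12\langle\psi,D\rangle$ has $L^2(F_I)$ norm at most $C\|D\|^2$.*

*(c) If $\|D_0\|\le1$, then $\mathrm{Hel}(F[D],F[D_0])\ge c\min(1,\|D-D_0\|)$.*

*Proof.* Let $l(\tau)=\log f_{\exp(\tau M)}(y)$ for $M\in\mathbb S$. From (2.2),

$$l'(0)=\langle\psi,\sqrt{\bar\nu}M\rangle,\qquad l''(0)=-\tfrac12(\nu_1+\nu_2)\,tr\{MJM(I-J)\}.$$

If $\nu_1\le\nu_2$, use $J\preceq\kappa y$ to get $|l''(0)|\le C\nu_1tr(M^2y)$. This also holds for $\nu_2=\infty$. If $\nu_1>\nu_2$, use $I-J\preceq(\kappa y)^{-1}$ and $x'(\kappa\Delta)^{-1}x\sim\chi^2_{\nu_2}/\chi^2_{\nu_1-n+1}$. In both cases $\|l''(0)\|_p\le C_p\bar\nu\|M\|^2$.

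By equivariance, the law of $(l'(\tau),l''(\tau))$ under $F_{\exp(\tau M)}$ does not depend on $\tau$. Differentiating the total mass gives $El'=0$. Differentiating the mean of $(l')^{2p-1}$ gives

$$E(l')^{2p}=-(2p-1)E\{(l')^{2p-2}l''\}.$$

So $\|l'\|_{2p}^2\le(2p-1)\|l''\|_p$, which proves (a).

The second derivative of $e^{l(\tau)/2}$ in $L^2(F_I)$ has the constant norm $\|l''/2+(l')^2/4\|_2\le C\bar\nu\|M\|^2$. Take $M=\log(I+D/\sqrt{\bar\nu})$, for which $\|\sqrt{\bar\nu}M-D\|\le\|D\|^2$. Taylor's formula gives (b).

For (c), use $|E_Pg-E_Qg|\le\mathrm{Hel}(P,Q)(2E_Pg^2+2E_Qg^2)^{1/2}$ with $g=\langle Z-D_0,D-D_0\rangle/\delta$ and $\delta=\|D-D_0\|$. By (A.1), this gives $\delta\le C(1+\delta)\,\mathrm{Hel}$. ∎

### C.2 The hard instances

From now on (4.1) holds. Put $H=7h^2$, $b=1-1/H$ and $m=\lceil H\log T\rceil$. Let $\phi(\theta)=(\Phi_1,\dots,\Phi_m)$, regarded as a Euclidean vector.

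**Lemma C.2.** *With probability $1-o(1)$, a randomized polynomial-time algorithm produces a family $\theta_x\in\Theta(h,s)$, $x\in\{\pm1\}^N$, a linear map $\mathcal T$ and a vector $\phi_0$ such that*

$$\phi(\theta_x)=\mathcal T(x^{\otimes k})+\phi_0,\qquad\|\mathcal T\|_{spec}^2\le\frac{Cs\log^4n}{n^2h^2},\qquad\|\phi_0\|^2\le Cs\log^4n.$$

*The minimal polynomial of $B$ does not depend on $x$, and $\|\Phi_j\|_{spec}=ab^{j-1}$ with $a^2\asymp s/H$.*

*Proof.* Let $g=\lfloor(h-1)/2\rfloor$ and $w=\lfloor n/(2g)\rfloor$. For a prime $p\in(g,2g]$, the integers $k_r=2pr+(r^2\bmod p)$, $1\le r\le g$, have distinct pairwise sums (Erdős and Turán, 1941). They lie in $(0,H/4)$. Put $k_{-r}=-k_r$ and $\omega=e^{2\pi\mathrm i/H}$.

Let $\Pi_r$, $r=\pm1,\dots,\pm g$, be mutually orthogonal Hermitian projections of rank $w$ on $\mathbb C^n$ with $\Pi_{-r}=\overline{\Pi_r}$. For example, use spans of vectors $e_{2l-1}\pm\mathrm ie_{2l}$. Draw independent Haar orthogonal matrices $O_1,O_2$, and put $K_r=O_1\Pi_rO_2'$.

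*Incoherence.* Index matrix entries by $e=(i,l)$, and let $\tau^2=Cw\log^2n/n^2$. With probability $1-o(1)$,

$$|K_r[e]|\le\tau\ \text{ for all }r,e,\qquad\Big|\sum_rK_r[e]K_{-r}[e']\Big|\le\sqrt g\,\tau^2\ \text{ for all }e\ne e'.\tag{C.1}$$

To see this, recall that a uniform unit vector $o$ in a subspace of dimension at least $n-1$ satisfies $|z'o|\le C\|z\|\sqrt{\log n/n}$ for fixed $z$, except with probability $n^{-10}$. Let $o_i$ and $\tilde o_l$ be the rows of $O_1$ and $O_2$. Then $\|\Pi_ro_i\|^2\le Cw\log n/n$. Conditioning on $O_1$ gives the first bound.

If $e'=(i',l')$ with $l'\ne l$, the sum in (C.1) equals $\tilde o_l'M\tilde o_{l'}$, where $M=\sum_r(\Pi_{-r}o_i)(\Pi_ro_{i'})'$. Orthogonality gives $\|M\|\le C\sqrt g\,w\log n/n$. Apply the bound on $|z'o|$ first to $\tilde o_l$ and each column of $M$, and then to $\tilde o_{l'}$ given $\tilde o_l$. This yields $|\tilde o_l'M\tilde o_{l'}|\le C\|M\|\log n/n$. If $l'=l$, then $i'\ne i$, and we exchange the roles of $O_1$ and $O_2$. A union bound proves (C.1).

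*The parameters.* Let $q=x^{\otimes v}\in\{\pm1\}^n$ and $Q=\mathrm{diag}(q)$. Let $\sigma_1,\dots,\sigma_g$ be the first $g$ entries of $x^{\otimes u}$, and put $\sigma_{-r}=\sigma_r$. Define the real matrices

$$A=\sqrt a\,QO_1\Big(\sum_r\sigma_r\Pi_r\Big)O_2'Q,\qquad B=\sqrt b\,QO_1\Big(\sum_r\omega^{k_r}\Pi_r\Big)O_1'Q.$$

Then $s(\theta_x)=a^2(2gw/n)^2/(1-b^2)$. Choose $a$ to make this equal to $s$. Since $2gw\ge n/2$, we have $a^2\asymp s/H$. By (4.1), $aH\le Cn^{-2}$, so $\theta_x\in\Theta$. The matrix $B$ is normal. Its distinct eigenvalues are the $2g$ numbers $\sqrt b\,\omega^{k_r}$ and possibly zero, whatever $x$ is.

*The linear map.* With $q_e=q_iq_l$,

$$A_j[e]A_j[e']=ab^{j-1}\sum_{r,r'}q_eq_{e'}\sigma_r\sigma_{r'}K_r[e]K_{r'}[e']\,\omega^{(k_r+k_{r'})(j-1)}.\tag{C.2}$$

The array $U[e,e',r,r']=q_eq_{e'}\sigma_r\sigma_{r'}$, $1\le r,r'\le g$, is a subarray of $x^{\otimes k}$. We write (C.2) as an affine function of $U$, in three parts.

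- In the terms with $r+r'\ne0$, replace the product of signs by $U[e,e',|r|,|r'|]$.
- The terms with $r+r'=0$ and $e\ne e'$ sum to $ab^{j-1}\bar U\sum_rK_r[e]K_{-r}[e']$, where $\bar U=g^{-1}\sum_{r=1}^gU[e,e',r,r]$.
- The terms with $r+r'=0$ and $e=e'$ do not depend on $x$. They form the constant part.

Fix $(e,e')$ and an arbitrary real array $U$. Each nonzero residue modulo $H$ equals $k_r+k_{r'}$ for at most four pairs $(r,r')$, and the zero residue occurs only when $r+r'=0$. Also $g\bar U^2\le\sum_{r,r'}U^2$. By (C.1) and Parseval's identity, the linear part without its factor $ab^{j-1}$ has sum of squares at most $CH\tau^4\sum_{r,r'}U^2$ over any $H$ consecutive values of $j$.

Since $b^H\le e^{-1}$, summing over periods shows that the linear part has squared operator norm at most $Ca^2H\tau^4$. The constant part has squared norm at most $Ca^2Hn^2g^2\tau^4$. We have $\tau^2\le C\log^2n/(nh)$. Finally, $\Phi_j$ is the compression to $\mathbb S$ of the operator with entries $A_j[e]A_j[e']$, and compression is a linear contraction. This gives $\mathcal T$ and $\phi_0$. ∎

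All bounds below are uniform over these instances. We first record that, under the stationary law at $\theta_x$,

$$cn\sqrt s\le\|D_t\|_2\le\|D_t\|_4\le Cn\sqrt s.\tag{C.3}$$

Indeed, $\sum_j\|\Phi_j\|_{spec}=aH\to0$. Lemma A.1 and (A.2) give $\|x'V_tx\|_4\le C$ for unit $x$, so $\|V_t\|_4\le Cn$ by polarization. Write

$$D_t=\sum_j\Phi_jV_{t-j}+\sum_j\Phi_jD_{t-j}.$$

The first sum has $L^4$ norm at most $Cn(\sum_j\|\Phi_j\|_{spec}^2)^{1/2}\le Cn\sqrt s$, by Burkholder's inequality. Its $L^2$ norm is at least $cn\sqrt s$, by (A.1). The second sum has $L^p$ norm at most $aH\|D_t\|_p$. This proves (C.3).

### C.3 Simulating the series

The next lemma is a sequential form of Gaussian data splitting; compare Leiner et al. (2025).

**Lemma C.3.** *From one observation $\widehat\phi\sim N(\phi,\Lambda^{-1}I)$, one can answer adaptively chosen queries $z_1,z_2,\dots$ with $\langle z_t,\phi\rangle$ plus fresh $N(0,1)$ noise, in polynomial time, for as long as $\sum_tz_tz_t'\prec\Lambda I$.*

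*Proof.* Start from $\Gamma=\Lambda I$ and $R=\Lambda\widehat\phi$, so that $R\sim N(\Gamma\phi,\Gamma)$. Answer a query $z$ by

$$y=z'\Gamma^{-1}R+(1-z'\Gamma^{-1}z)^{1/2}\xi,$$

with fresh $\xi\sim N(0,1)$. Then $y\sim N(z'\phi,1)$ and $Cov(R,y)=z$. So $R-zy$ is independent of $y$, and has law $N(\Gamma_+\phi,\Gamma_+)$ with $\Gamma_+=\Gamma-zz'$. Continue with $(\Gamma_+,R-zy)$. ∎

Suppose for now that queries to $\phi=\phi(\theta_x)$ are unlimited. For $t=1,\dots,2T$, the simulator does the following.

1. It forms $\mathbf Z_t=(Z_{t-1},\dots,Z_{t-m})$ from the days already generated, with zeros before day one.
2. It draws $Y^+,Y^-$ independently from $F_I$ and sets $\zeta_t=\sqrt{\pi/2}\,\{\psi(Y^+)-\psi(Y^-)\}$.
3. It queries $z_t=\zeta_t\otimes\mathbf Z_t$. It sets $Y_t=Y^+$ if the answer is positive, and $Y_t=Y^-$ otherwise.

Here $\langle z_t,\phi\rangle=\langle\zeta_t,\widetilde D_t\rangle$, where $\widetilde D_t=\sum_{j\le\min(m,t-1)}\Phi_jZ_{t-j}$.

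For the analysis, attach an independent past $(Y_t)_{t\le0}$, which is either stationary at $\theta_x$ or identically $I$. Let $D_t=\sum_{j\ge1}\Phi_jZ_{t-j}$ be computed with this past.

**Lemma C.4.** *For either choice of the past:*

*(a) $E\sum_{t=1}^{2T}(\|D_t-\widetilde D_t\|^2+\|D_t\|^4)\to0$;*

*(b) the joint law of the past and the simulated days is within $o(1)$ in total variation of the law of model (2.1) with that past;*

*(c) with probability $1-o(1)$, $\sum_t\mathbf Z_t\mathbf Z_t'\preceq CTI$ and $\sum_tz_tz_t'\preceq CTI$.*

*Proof.* Let $\mathsf N$ be the standard normal distribution function. Given the past, $Y_t$ has density

$$\widetilde f(y)=2E\,\mathsf N\big(\sqrt{\pi/2}\,\langle\psi(y)-\psi(Y^-),\widetilde D_t\rangle\big)\le2$$

with respect to $F_I$, where the expectation is over $Y^-$. We have $|2\mathsf N(\sqrt{\pi/2}\,z)-1|\le|z|$ and $|2\mathsf N(\sqrt{\pi/2}\,z)-1-z|\le Cz^2$. Lemma C.1(a) therefore gives, with norms under $F_I$,

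$$\|\widetilde f-1\|_4\le C\|\widetilde D_t\|,\qquad\|\widetilde f-1-\langle\psi,\widetilde D_t\rangle\|_2\le C\|\widetilde D_t\|^2.\tag{C.4}$$

Let $\mathrm{Hel}_t$ be the distance between this conditional law and $F[D_t]$. Since $|\sqrt{1+z}-1-z/2|\le z^2/2$ for $z\ge-1$, Lemma C.1(b) and (C.4) yield

$$\mathrm{Hel}_t\le C(\|\widetilde D_t\|^2+\|D_t\|^2+\|D_t-\widetilde D_t\|).\tag{C.5}$$

This bound is trivial when $\|D_t\|>1/2$.

(a) Write $Z_t=\bar D_t+\widetilde V_t$ with $\bar D_t=E_{t-1}Z_t$. By (C.4) and Cauchy–Schwarz, $\|\bar D_t\|\le C\|\widetilde D_t\|$. Since $\widetilde f\le2$, $\widetilde V_t$ has conditional covariance at most $CI$, and $\|\widetilde V_t\|_p+\|Z_t\|_p\le C_pn$. The argument for (C.3) gives $\max_t\|\widetilde D_t\|_4\le Cn\sqrt s$. Hence

$$\sum_tE\|\widetilde D_t\|^4\le CTn^4s^2\le Cn^4h^2/T\to0.$$

Also $\|D_t-\widetilde D_t\|_4\le Cn\,aH\,b^{\min(m,t-1)}$, and so

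$$\sum_t\|D_t-\widetilde D_t\|_4^2\le Cn^2sH^2\le Cn^2h^{5-\epsilon}/T\to0.$$

These two bounds prove (a).

(b) By (C.5) and the bounds just proved, $\sum_t\mathrm{Hel}_t^2\to0$ in probability under the simulated law $\widetilde P$. Let $P$ be the model law, and fix $\delta>0$. Let $P'$ use the kernels of $P$ before the first day on which this predictable sum exceeds $\delta$, and the kernels of $\widetilde P$ from that day on.

Backward induction shows that the Hellinger affinity of $P'$ and $\widetilde P$ is at least $1-\delta/2$. So their total variation distance is at most $\sqrt\delta$. The laws $P$ and $P'$ agree unless the switch occurs, and the switch has $P'$-probability at most $\sqrt\delta+o(1)$. Let $\delta\to0$.

(c) We use the following consequence of the matrix Freedman inequality (Tropp, 2011). For adapted $d\times d$ matrices $0\preceq M_t\preceq RI$,

$$P\Big\{\lambda_{\max}\Big(\sum M_t\Big)\ge2L,\ \lambda_{\max}\Big(\sum E_{t-1}M_t\Big)\le L\Big\}\le d\,e^{-3L/(8R)}.\tag{C.6}$$

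Since $T\le n^{O(1)}$, high moments show that all $\|\zeta_t\|$, $\|Z_t\|$ and $\|\widetilde V_t\|$ are at most $n^{1.1}$ with probability $1-o(1)$. We may thus truncate the summands below. Recall that $m\le Cn^2\log n$.

Split $\mathbf Z_t=\bar{\mathbf D}_t+\widetilde{\mathbf V}_t$ accordingly. First, $E\sum_t\|\bar{\mathbf D}_t\|^2\le CmTn^2s=o(T)$. Next, given the days up to $t-m-1$, $\widetilde{\mathbf V}_t\widetilde{\mathbf V}_t'$ has mean at most $CI$. Apply (C.6) on each residue class of $t$ modulo $m$, with $L=CT/m$ and $R=mn^{2.2}$. As $L/R\ge n^{0.7}$, this proves the first claim.

Finally, $E_{t-1}z_tz_t'\preceq CI\otimes\mathbf Z_t\mathbf Z_t'$ by Lemma C.1(a). Apply (C.6) with $L=CT$ and $R=mn^{4.4}$. As $L/R\ge n^{0.5}$, this proves the second claim. ∎

### C.4 The reduction

**Proposition C.1.** *Under the conditions of Theorem 4.1, there is no $\delta>0$ and polynomial-time map from $(Y_1,\dots,Y_{2T})$ to $(\widehat D_1,\dots,\widehat D_{2T})$ such that, for all large $N$ and all the instances of Lemma C.2, the stationary law satisfies*

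$$P\Big\{\sum_t\big(2\langle\widehat D_t,D_t\rangle-\|\widehat D_t\|^2\big)\ge\delta Tn^2s\Big\}\ge\delta.\tag{C.7}$$

*The map may be randomized, and may use $s$ and the minimal polynomial of $B$.*

*Proof.* Suppose that such a map exists. Take $\eta=u\epsilon/4$ and $\mu=N^{-k/4-\eta}$, so that $\mu^2=n^{-2}h^{-1-\epsilon/2}$.

Given the tensor $G$, form $\mathcal T(G)/\mu+\phi_0$. Conditionally on $x$, $O_1$ and $O_2$, this vector is Gaussian. Its mean is $\phi(\theta_x)$ under the alternative and $\phi_0$ under the null. By Lemma C.2 and (4.1), its covariance is known and is at most

$$Cs\,h^{-1+\epsilon/2}\log^4n\cdot I\preceq(Th^{\epsilon/3})^{-1}I.$$

Add noise to make the covariance a multiple of $I$. Then split the result into $2\lceil\log n\rceil$ independent Gaussian vectors with the same mean, each with covariance $\Lambda^{-1}I$, where $\Lambda=T\log n$. Group these vectors in pairs $(\widehat\phi,\widehat\phi^{\,*})$.

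For each pair, run the simulator on $\widehat\phi$ by Lemma C.3, and abandon the pair if the budget is exhausted. Compute the $\widehat D_t$ and $\xi=\sum_t\widehat D_t\otimes\mathbf Z_t$. Reject the null if, for some pair,

$$\sqrt\Lambda\,\langle\xi,\widehat\phi^{\,*}-\phi_0\rangle>\sqrt n\,\|\xi\|.\tag{C.8}$$

Under the null, $\widehat\phi^{\,*}-\phi_0\sim N(0,\Lambda^{-1}I)$ is independent of $\xi$. So the type I error is at most $\lceil\log n\rceil e^{-n/2}$.

Under the alternative, apply Lemma C.4 with the stationary past. For each pair, with probability at least $\delta-o(1)$, the budget suffices, the event in (C.7) occurs, $\sum_t\|D_t-\widetilde D_t\|^2\le1$, and $\sum_t\mathbf Z_t\mathbf Z_t'\preceq CTI$.

Let $\Upsilon^2=\sum_t\|\widehat D_t\|^2$. On this event, $\sum_t\langle\widehat D_t,D_t\rangle\ge\Upsilon(\delta Tn^2s)^{1/2}$ by the arithmetic–geometric mean inequality. Hence

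$$\langle\xi,\phi(\theta_x)\rangle=\sum_t\langle\widehat D_t,\widetilde D_t\rangle\ge\Upsilon\{(\delta Tn^2s)^{1/2}-1\},\qquad\|\xi\|\le C\sqrt T\,\Upsilon.$$

Since $\|\phi_0\|\le C\sqrt s\log^2n$ and $Ts\ge1$, we obtain

$$\sqrt\Lambda\,\langle\xi,\phi(\theta_x)-\phi_0\rangle/\|\xi\|\ge cn.$$

The noise in (C.8), divided by $\|\xi\|$, is standard normal. So each pair rejects with probability at least $\delta/2$. The pairs are conditionally independent, so the power tends to one. This contradicts Assumption 4.1. ∎

### C.5 Proof of Theorem 4.1

Suppose that a polynomial-time forecast has $\mathcal R\le1-\delta$ on $\Theta(h,s)$ for all large $N$. Put $\widehat D_t=0$ for $t\le T$. For $T<t\le2T$, obtain $\widehat D_t$ by applying the forecast to the preceding $T$ days.

Let $\mathsf A=\sum_{t=T+1}^{2T}\|D_t\|^2$, and let $\mathsf G$ be the sum in (C.7). Then $\mathsf G\le\mathsf A$, and $E\mathsf G\ge\delta E\mathsf A$ by stationarity. By (C.3), $E\mathsf A\ge cTn^2s$ and $E\mathsf A^2\le C(E\mathsf A)^2$. The Cauchy–Schwarz inequality gives

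$$P(\mathsf G\ge\delta E\mathsf A/2)\ge\frac{\delta^2(E\mathsf A)^2}{4E\mathsf A^2}\ge c\delta^2.$$

This contradicts Proposition C.1. ∎

### C.6 Proof of Theorem 4.2

We may assume $\epsilon<1$. Take $u=v=1$ and $Ts=n^{1-\epsilon/2}$, and suppose that the algorithm exists. Put $D_t(\vartheta)=\sqrt{\bar\nu}(\Sigma_t(\vartheta)-I)$.

By Lemma C.4, the stationary law of $(Y_1,\dots,Y_T)$ at $\theta=\theta_x$ is within $o(1)$ of the law started from $I$. We first work under the latter, for which $\ell$ is the exact log-likelihood.

All $\Sigma_t(\vartheta)$ are at least $(1-\varrho)I$. On that convex set, (2.2) shows that the gradient of $\log f_\Sigma(y)$ in $\Sigma$ has norm at most $C\nu_1^2(n+tr\,y)$. With probability at least $1-1/T$, we have $\max_ttr\,Y_t\le nT^2$. On this event, $\ell(\vartheta)$ and $D_t(\vartheta)$ are Lipschitz on $\Theta$ with constant $n^{O(1)}$. So there is a fixed net $\mathcal N\subset\Theta$, with $\log|\mathcal N|\le Cn^2\log n$, such that rounding to $\mathcal N$ changes $\ell$ by at most one and each $D_t(\vartheta)$ by at most $1/T$.

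Let $\mathrm{Hel}_t(\vartheta)=\mathrm{Hel}(F_{\Sigma_t(\vartheta)},F_{\Sigma_t(\theta)})$. For each $\vartheta$, successive conditioning gives

$$E\exp\Big\{\tfrac12\Big(\ell(\vartheta)-\ell(\theta)+\sum_t\mathrm{Hel}_t^2(\vartheta)\Big)\Big\}\le1.$$

By a union bound, with probability at least $1-1/n$,

$$\sum_t\mathrm{Hel}_t^2(\vartheta)\le\ell(\theta)-\ell(\vartheta)+Cn^2\log n\qquad\text{for all }\vartheta\in\mathcal N.$$

At the rounding of $\widehat\theta$, the right side is at most $2n^{3-\epsilon}$ with probability $1-o(1)$. By Lemma C.4(a) and (b), $\max_t\|D_t(\theta)\|\le1$ with probability $1-o(1)$.

For $t\le T$, let $\widehat D_t$ be the projection of $D_t(\widehat\theta)$ on the unit ball of $\mathbb S$. Put $\widehat D_t=0$ afterwards. Lemma C.1(c) gives, with probability $1-o(1)$,

$$\sum_{t\le T}\|\widehat D_t-D_t(\theta)\|^2\le Cn^{3-\epsilon}=o(Tn^2s).$$

The same statement holds under the stationary law. There, by Lemma C.4(a) and (b), $D_t(\theta)$ may be replaced by the stationary $D_t$. By (C.3) and the Paley–Zygmund inequality, $\sum_{t\le T}\|D_t\|^2\ge cTn^2s$ with probability at least $c$. Thus (C.7) holds for some $\delta>0$, which contradicts Proposition C.1. ∎
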